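\documentclass[12pt,technote,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}

\begin{document}

\title{A Square-Root Law for Distributionally Robust Markov Decision Processes with Few Changes of Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns finite horizon Markov decision processes whose parameters follow an unknown distribution. Yu and Xu \cite{YX} proved that backward induction yields a distributionally robust strategy and a saddle point when nature may choose a new distribution at every stage. We extend their theorem to ambiguity sets that couple the stages. If the distribution may change only $K$ times in $T$ stages, the same strategy is optimal up to $2\sqrt{T(T-K)/K}$ for rewards in $[0,1]$, whatever the number of states and actions. There is also a saddle point, with the same error, in which each player changes its choice at most $K$ times in each state. The case $K=T$ is the theorem of \cite{YX}. We show that the order $T/\sqrt K$ is optimal for both players, and we give a bound with relative error for nonnegative rewards.
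\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} rewards and transition probabilities of a Markov Decision Process (MDP) are seldom known exactly. A robust MDP \cite{NE,Iy,WKR} guards against the worst parameter in a given set. A distributionally robust MDP \cite{XM} regards the parameter as random and guards against the worst distribution in an ambiguity set. Yu and Xu \cite{YX} developed the latter model for the ambiguity sets of \cite{WKS}. Their main theorem says that the \emph{S-robust strategy}, which is obtained by backward induction, is distributionally robust and belongs to a saddle point. Chen, Yu and Haskell \cite{CYH} later admitted a wider class of state-wise ambiguity sets, including Wasserstein balls.

These theorems concern the \emph{non-stationary model}, in which the distributions used at different stages are unrelated. This product structure, or rectangularity, is closely tied to exact dynamic programming \cite{LS,GSW}. Without it, the problem is hard in general \cite{Li}, and its infinite horizon version is undecidable \cite{SP}. Yet few environments change at every stage. It is suggested in \cite[Remark 1]{YX} that the non-stationary model can approximate the stationary one, but no error bound is given. Nilim and El Ghaoui \cite{NE} bound the gap between the two models by a quantity that decays geometrically under discounting, which gives nothing in the undiscounted case. Mannor, Mebel and Xu \cite{MMX} solve a different coupled model, which limits the number of deviations from a nominal parameter. We know of no earlier bound, uniform over all instances, for an environment that is arbitrary but changes rarely.

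Our contributions are best stated against \cite{YX}. Suppose that the rewards lie in $[0,1]$.
\begin{enumerate}
\item The product set of \cite{YX} can be replaced by any subset that contains the sequences of distributions with at most $K$ change points. Every S-robust strategy remains optimal up to $2\sqrt{T(T-K)/K}$ (Theorem~\ref{main}). Thus $O(1/\varepsilon^2)$ changes give nature all but $\varepsilon$ per stage of its power. No mixing or communication assumption is needed.
\item Up to the same error, there is a Markovian saddle point with at most $K$ changes per state for each player (Theorem~\ref{main}). The change times must be allowed to depend on the state (Example~\ref{sync}).
\item For nonnegative rewards, a number of changes polynomial in $1/\varepsilon$ and in the number of states gives relative error $\varepsilon$, for every horizon (Theorem~\ref{relative}).
\item The order $T/\sqrt K$ cannot be improved in the first statement, or for either player in the second (Theorem~\ref{lower}). In particular, no exact extension of \cite{YX} to these sets is possible.
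\end{enumerate}

Several of our tools are known. Replacing a deadline by a sum of memoryless phases is the maturity randomization of \cite{Carr,BET}; see \cite{NS} for games of random duration. The resulting approximation of \emph{values} is an estimate of Crandall--Liggett type \cite{CL,Vig}. We turn it into guarantees for the true deadline, and then remove the random clock by taking an envelope over its phases. That step is a discrete form of inf-convolution \cite{CIL}, combined with a monotone selection as in \cite{Top}. The lower bound uses a ladder of limit orders, whose profit obeys an identity like the one in \cite{CK}. A different measure of the complexity of finite horizon strategies, the size of a counter, is studied in \cite{CI}, where the bounds grow with the number of states.

Section~\ref{sec2} describes the model. Section~\ref{sec3} proves the main theorem, and Section~\ref{sec4} treats nonnegative rewards. Section~\ref{sec5} gives the lower bounds, and Section~\ref{sec6} concludes.

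\section{Preliminaries}\label{sec2}

Inequalities, maxima and minima of vectors are taken coordinatewise. A scalar added to a vector is added to every coordinate, and $\|\cdot\|$ is the maximum norm.

A Distributionally Ambiguous MDP (DAMDP) has a finite state set $S$ with $n=|S|$, finite action sets $A_s$, a discount factor $\gamma\in(0,1]$, and $T<\infty$ decision stages. The terminal reward is zero. \emph{The index $t$ always counts the decisions that remain}, so it runs from $T$ down to $1$. We write $\Delta(s)$ for the simplex on $A_s$ and $\Pi^{HR}$ for the randomized strategies that depend on past states and actions.

The parameter $(\mathbf p_s,\mathbf r_s)$ of state $s$ lists the transition probabilities and rewards of all its actions. The state-wise ambiguity set $\C_s$ is a set of distributions of this parameter, each with a finite mean.

\begin{assumption}\label{ass}
For every $s\in S$, the set $\Z_s\triangleq\{\E_{\mu_s}(\mathbf p_s,\mathbf r_s)\mid\mu_s\in\C_s\}$ is nonempty, convex and compact.
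\end{assumption}

This assumption is in force throughout. It is the conclusion of \cite[Lemma 2]{YX}, and we use no other property of the confidence sets considered there.

Nature selects a distribution $\mu_{s,t}\in\C_s$ for each state and stage, and the parameters are drawn independently from these distributions. The ambiguity set of the non-stationary model is
$$\C_S\triangleq\Big\{\mu=\bigotimes_{s\in S,\ 1\le t\le T}\mu_{s,t}\ \Big|\ \mu_{s,t}\in\C_s\Big\}.$$
We consider two subsets that are not rectangular in general:
\begin{align*}
\N_K&\triangleq\big\{\mu\in\C_S\ \big|\ \#\{t:\mu_{s,t}\ne\mu_{s,t+1}\text{ for some }s\}\le K\big\},\\
\M_K&\triangleq\big\{\mu\in\C_S\ \big|\ \#\{t:\mu_{s,t}\ne\mu_{s,t+1}\}\le K\text{ for every }s\big\}.
\end{align*}
Thus $\N_K$ allows $K$ change points in total, and $\M_K$ allows $K$ changes per state. We have $\N_K\subseteq\M_K\subseteq\C_S$, with equality when $K\ge T-1$. Likewise, a Markovian strategy has \emph{at most $K$ changes per state} if, for every $s$, its randomized action in $s$ changes at most $K$ times as $t$ varies.

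Let $w(\pi,\mu,s)$ be the expected total discounted reward of $\pi$ under $\mu$ from the initial state $s$. For $x\in\Delta(s)$, $z=(\mathbf p_s,\mathbf r_s)\in\Z_s$ and $v\in\mathbb R^S$, put
\begin{align*}
Q_s(x,z,v)&\triangleq\sum_{a\in A_s}x(a)\Big[r(s,a)+\gamma\sum_{s'\in S}p(s'|s,a)v(s')\Big],\\
(\Lo v)(s)&\triangleq\max_{x\in\Delta(s)}\min_{z\in\Z_s}Q_s(x,z,v).
\end{align*}
By the minimax theorem, $Q_s(\cdot,\cdot,v)$ has a saddle point. Both $Q_s$ and $\Lo$ are monotone in $v$, and both increase by $\gamma c$ when a scalar $c$ is added to $v$. Hence $\|\Lo v-\Lo v'\|\le\gamma\|v-v'\|$.

The next lemma is standard. Its first part is the reduction to means of \cite[Lemma 3.2]{XM}.

\begin{lemma}\label{verify}
Let $\pi\in\Pi^{HR}$ and $\mu\in\C_S$, and let $z_{s,t}$ be the mean of $\mu_{s,t}$.
\begin{enumerate}
\item The performance $w(\pi,\mu,s)$ depends on $\mu$ only through these means.
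\item Suppose that $u_0\ge0$ and that $Q_s(x,z_{s,t},u_{t-1})\le u_t(s)$ whenever $\pi$ may use the randomized action $x$ at $(s,t)$. Then $w(\pi,\mu,s)\le u_T(s)$ for all $s$. The same holds with all three inequalities reversed.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The parameter drawn at $(s,t)$ is independent of the history and of the current action. The conditional transition law and mean reward are therefore given by $z_{s,t}$, which proves the first part. In particular, the conditional expectation of the reward plus $\gamma u_{t-1}$ at the next state is $Q_s(x,z_{s,t},u_{t-1})$. The second part follows by induction on $t$.
\end{IEEEproof}

\section{Finite horizon distributionally robust MDPs}\label{sec3}

This section bounds the loss of the S-robust strategy when the stages are coupled, and constructs an approximate saddle point with few changes. We first recall the strategy of \cite{XM,YX}.

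\begin{definition}
The S-robust values are $v_0\triangleq0$ and $v_t\triangleq\Lo v_{t-1}$. A strategy is S-robust if, after every history that ends in $s$ with $t$ decisions remaining, it uses a maximizer of $x\mapsto\min_{z\in\Z_s}Q_s(x,z,v_{t-1})$.
\end{definition}

Let $R\triangleq\|v_1\|$. This is at most the largest absolute mean reward. The following theorem is our main result.

\begin{theorem}\label{main}
Let $1\le K\le T$, let $\pi^*$ be any S-robust strategy, and put
$$e_K\triangleq R\sqrt{T(T-K)/K}.$$
\begin{enumerate}
\item For every ambiguity set $\D$ with $\N_K\subseteq\D\subseteq\C_S$ and every $s\in S$,
$$v_T(s)\le\inf_{\mu\in\D}w(\pi^*,\mu,s)\le\sup_{\pi\in\Pi^{HR}}\inf_{\mu\in\D}w(\pi,\mu,s)\le v_T(s)+2e_K.$$
\item There exist $\mu^K\in\M_K$ and a Markovian strategy $\pi^K$ with at most $K$ changes per state such that, for every $s\in S$ and for both $\pi'=\pi^*$ and $\pi'=\pi^K$,
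$$\sup_{\pi\in\Pi^{HR}}w(\pi,\mu^K,s)-\inf_{\mu\in\C_S}w(\pi',\mu,s)\le2e_K.$$
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We let nature follow a random clock that counts down from $K$, and change its distribution only when the clock ticks. We first show that a bound on the reward under such a clock yields deterministic choices for nature. We then construct the bound from $K$ discounted problems, and finally repeat the construction for the decision maker.

In the following lemma, a vector is either finite or identically $+\infty$, and terms with weight zero are omitted from convex combinations.

\begin{lemma}\label{clock}
Let points $z_j(s)\in\Z_s$ and vectors $\Psi_{t,j}$ be given for $0\le t\le T$ and $0\le j\le K$, with every $\Psi_{t,K}$ finite. Assume the following.
\begin{enumerate}
\item[(a)] $\Psi_{0,j}\ge0$ for all $j$.
\item[(b)] If $t\ge1$ and $\Psi_{t,j}$ is finite, there is $q_{t,j}\in[0,1]$, equal to zero when $j=0$, such that $\bar\Psi_{t,j}\triangleq(1-q_{t,j})\Psi_{t-1,j}+q_{t,j}\Psi_{t-1,j-1}$ is finite and
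$$Q_s(x,z_j(s),\bar\Psi_{t,j})\le\Psi_{t,j}(s)\qquad\forall s\in S,\ x\in\Delta(s).$$
\item[(c)] If $i<j$, $t<T$ and $\Psi_{t,j}(s)\le\Psi_{t,i}(s)$, then $\Psi_{t+1,j}(s)\le\Psi_{t+1,i}(s)$.
\end{enumerate}
Then $\inf_{\mu\in\N_K}w(\pi,\mu,s)\le\Psi_{T,K}(s)$ for all $\pi$ and $s$. Moreover, a single $\mu^K\in\M_K$ satisfies $w(\pi,\mu^K,s)\le\Psi_{T,K}(s)$ for all $\pi$ and $s$.
\end{lemma}

\begin{IEEEproof}
Choose $\nu_j(s)\in\C_s$ with mean $z_j(s)$. Let $J_T=K$. Given $J_t=j$, let $J_{t-1}=j-1$ with probability $q_{t,j}$ and $J_{t-1}=j$ otherwise, independently of the play. By (b), $\Psi_{t,J_t}$ is always finite. Put $\mu^J_{s,t}=\nu_{J_t}(s)$. Every realization of $\mu^J$ lies in $\N_K$.

Condition on $J_T,\dots,J_t$ and on the history up to stage $t$. Suppose that $J_t=j$, the state is $s$, and $\pi$ uses $x$. The next state $s'$ and $J_{t-1}$ are conditionally independent. Hence the conditional expectation of the reward plus $\gamma\Psi_{t-1,J_{t-1}}(s')$ equals $Q_s(x,z_j(s),\bar\Psi_{t,j})$, which is at most $\Psi_{t,j}(s)$. Induction and (a) give $\E_J\,w(\pi,\mu^J,s)\le\Psi_{T,K}(s)$. This proves the first claim.

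For the second claim, put $u_t\triangleq\min_j\Psi_{t,j}$ and let $j(s,t)$ be the largest index attaining $u_t(s)$. Define $\mu^K_{s,t}=\nu_{j(s,t)}(s)$. For $j=j(s,t)$ we have $u_{t-1}\le\bar\Psi_{t,j}$, so (b) gives
$$Q_s(x,z_j(s),u_{t-1})\le\Psi_{t,j}(s)=u_t(s)\qquad\forall x\in\Delta(s).$$
By Lemma~\ref{verify}, $w(\pi,\mu^K,s)\le u_T(s)\le\Psi_{T,K}(s)$. By (c), no index $i<j(s,t)$ is the largest minimizer at $(s,t+1)$. Thus $j(s,t)$ is nondecreasing in $t$ and changes at most $K$ times, so $\mu^K\in\M_K$.
\end{IEEEproof}

We now construct $\Psi$. Put $\beta=K/T$ and $W_0=U_0=0$. For $j\ge1$, define $W_j$ and $U_j$ by
\begin{equation}\label{ladder}
W_j=\Lo U_j,\qquad U_j=(1-\beta)W_j+\beta W_{j-1}.
\end{equation}
Given $W_{j-1}$, this is a fixed point equation for a contraction of modulus $\gamma(1-\beta)<1$, so it has a unique solution. For $j\ge0$, let $(x_j(s),z_j(s))$ be a saddle point of $Q_s(\cdot,\cdot,U_j)$. Its value is $W_j(s)$ if $j\ge1$, and $v_1(s)\in[-R,R]$ if $j=0$.

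Let $\sigma_j$ be the time of the $j$th success in independent trials with success probability $\beta$, and let $\sigma_0=0$. Put
$$H(t)\triangleq\sum_{k=0}^{t-1}\gamma^k,\qquad c(t,j)\triangleq R\,\E\big|H(\sigma_j)-H(t)\big|.$$
We need four properties of $c$. First, conditioning on the first trial and using $H(k+1)=1+\gamma H(k)$ gives, for $t,j\ge1$,
\begin{equation}\label{rec}
\begin{aligned}
c(t,j)&=\gamma\big[(1-\beta)c(t-1,j)+\beta c(t-1,j-1)\big],\\
c(t,0)&=R+\gamma c(t-1,0).
\end{aligned}
\end{equation}
Second, \eqref{ladder} implies $\|W_j\|\le R+\gamma(1-\beta)\|W_j\|+\gamma\beta\|W_{j-1}\|$. The numbers $c(0,j)=R\,\E H(\sigma_j)$ satisfy this relation with equality. By induction on $j$,
\begin{equation}\label{init}
\|W_j\|\le c(0,j).
\end{equation}
Third,
\begin{equation}\label{cross}
c(t+1,j)-c(t,j)=R\gamma^t\big(2\Pb(\sigma_j\le t)-1\big)\quad\text{is nonincreasing in }j.
\end{equation}
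Fourth, $\sigma_K$ has mean $T$ and variance $K(1-\beta)/\beta^2=T(T-K)/K$. Since $H$ is $1$-Lipschitz,
\begin{equation}\label{size}
c(T,K)\le R\,\E|\sigma_K-T|\le e_K.
\end{equation}

Set $\Psi_{t,j}=W_j+c(t,j)$, with $q_{t,j}=\beta$ for $j\ge1$. Conditions (a) and (c) follow from \eqref{init} and \eqref{cross}. For $j\ge1$, \eqref{rec} gives $\bar\Psi_{t,j}=U_j+c(t,j)/\gamma$, and so
$$Q_s(x,z_j(s),\bar\Psi_{t,j})=Q_s(x,z_j(s),U_j)+c(t,j)\le\Psi_{t,j}(s).$$
For $j=0$, the left side is at most $R+\gamma c(t-1,0)=c(t,0)$. Thus (b) holds. Lemma~\ref{clock} and \eqref{size} give $\mu^K\in\M_K$ such that, for all $\pi$ and $s$,
\begin{equation}\label{upper}
\inf_{\mu\in\N_K}w(\pi,\mu,s)\le W_K(s)+e_K,\qquad w(\pi,\mu^K,s)\le W_K(s)+e_K.
\end{equation}

For the decision maker, put $l_t\triangleq\max_{0\le j\le K}[W_j-c(t,j)]$. At $(s,t)$, let $\pi^K$ use $x_j(s)$, where $j$ is the largest index attaining $l_t(s)$. By \eqref{cross}, this index is nondecreasing in $t$, so $\pi^K$ has at most $K$ changes per state. If $j\ge1$, then $l_{t-1}\ge U_j-c(t,j)/\gamma$ by \eqref{rec}, and hence
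$$Q_s(x_j(s),z,l_{t-1})\ge W_j(s)-c(t,j)=l_t(s)\qquad\forall z\in\Z_s.$$
If $j=0$, the left side is at least $-R-\gamma c(t-1,0)=l_t(s)$. Also $l_0\le0$ by \eqref{init}. Lemma~\ref{verify} yields
\begin{equation}\label{low}
\inf_{\mu\in\C_S}w(\pi^K,\mu,s)\ge W_K(s)-e_K.
\end{equation}
The same inequalities show that $l_t\le\Lo l_{t-1}$, so $l_T\le v_T$. Applying Lemma~\ref{verify} to $\pi^*$ and the vectors $v_t$, we obtain
\begin{equation}\label{star}
\inf_{\mu\in\C_S}w(\pi^*,\mu,s)\ge v_T(s)\ge W_K(s)-e_K.
\end{equation}
Part 1 follows from \eqref{star} and the first inequality of \eqref{upper}. Part 2 follows from \eqref{low}, \eqref{star} and the second inequality of \eqref{upper}.
\end{IEEEproof}

The strategy $\pi^*$ depends on neither $K$ nor $\D$. One run of backward induction, for instance with the conic programs of \cite{YX,CYH}, therefore serves all of the following models.

\begin{example}[Non-stationary model]
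For $K=T$ we have $\D=\C_S$ and $e_K=0$. Then $\pi^*$ is distributionally robust and $(\pi^*,\mu^K)$ is an exact saddle point. This is \cite[Theorem 1]{YX}. The layered state space used there is a special case of ours, with the terminal states made absorbing.
\end{example}

\begin{example}[Change points]
Let $\D=\N_K$ or $\D=\M_K$, with rewards in $[0,1]$. If $K\ge4/\varepsilon^2$, then $\pi^*$ loses at most $\varepsilon T$. The comparison is with all history-dependent strategies, including those that learn the current distribution and detect its changes.
\end{example}

\begin{example}[Variation budget]
In the spirit of \cite{BGZ}, let $\D$ consist of all $\mu\in\C_S$ with $\sum_t\max_s d_{TV}(\mu_{s,t},\mu_{s,t+1})\le K$, where $d_{TV}\le1$ is the total variation distance. Then $\N_K\subseteq\D$, so $\pi^*$ loses at most $2RT/\sqrt K$.
\end{example}

\section{Distributionally robust MDPs with nonnegative rewards}\label{sec4}

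If the objective is the probability of reaching a target, the value may be far below $RT$, and an additive bound says little. This section gives a relative bound. The number of changes now depends on $n$, but not on the horizon, the size of the rewards or the state-wise ambiguity sets.

\begin{theorem}\label{relative}
For $n\ge1$ and $\varepsilon\in(0,1)$ there is an integer
$$K=O\big(n^2\varepsilon^{-2}(n+\log(1/\varepsilon))\big)$$
with the following property. Consider any DAMDP with $n$ states in which all mean rewards are nonnegative, and let $\pi^*$ be S-robust.
\begin{enumerate}
\item If $\N_K\subseteq\D\subseteq\C_S$, then for every $s$,
$$\sup_{\pi\in\Pi^{HR}}\inf_{\mu\in\D}w(\pi,\mu,s)\le(1+\varepsilon)\inf_{\mu\in\D}w(\pi^*,\mu,s).$$
\item There exists $\mu^K\in\M_K$ such that for every $s$,
$$\sup_{\pi\in\Pi^{HR}}w(\pi,\mu^K,s)\le(1+\varepsilon)\inf_{\mu\in\C_S}w(\pi^*,\mu,s).$$
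\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Since the rewards are nonnegative, $v_t$ is nonnegative and nondecreasing in $t$, and
\begin{equation}\label{subhom}
Q_s(x,z,\alpha v+c)\le\alpha Q_s(x,z,v)+c\qquad(\alpha\ge1,\ c\ge0).
\end{equation}
The same inequality holds for $\Lo$. We first show that a slightly longer horizon multiplies the value by a factor close to one. For nominal MDPs, a comparison of this kind, with the constant $1$ in place of $10$, appears in \cite{ZZFD}. The proof below uses only monotonicity and \eqref{subhom}.

\begin{lemma}\label{growth}
For every $t\ge1$, we have $v_t-v_{t-1}\le(10n/t)\,v_t$.
\end{lemma}

\begin{IEEEproof}
Let $\Lambda_t\triangleq\{(\lambda,c)\in\mathbb R_+^2\mid v_{t+1}\le(1+\lambda)v_t+c\}$. By \eqref{subhom}, $\Lambda_t\subseteq\Lambda_{t+1}$. For some $t\le n$, the vectors $v_t$ and $v_{t+1}$ have the same support $S_+$. Then $\Lambda_t$ contains a pair $(\lambda,0)$, so the support equals $S_+$ from then on. We may assume $S_+\ne\emptyset$.

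For $t\ge n$ and $s\in S_+$, put $y_t(s)=1/v_t(s)$ and $a_t(s)=v_{t+1}(s)/v_t(s)-1$. A nonnegative pair $(\lambda,c)$ lies in $\Lambda_t$ exactly when $a_t(s)\le\lambda+cy_t(s)$ for all $s\in S_+$. Hence
$$F_t(y)\triangleq\min_{(\lambda,c)\in\Lambda_t}(\lambda+cy),\qquad y\ge0,$$
is the least nondecreasing concave majorant of the origin and the points $(y_t(s),a_t(s))$. Moreover, $F_{t+1}\le F_t$. With $\psi(a)=a/(1+a)$, define
$$m_t\triangleq\max_{s\in S_+}\psi(a_t(s)),\qquad\Phi_t\triangleq\sum_{s\in S_+}\psi\big(F_t(y_t(s))\big).$$
Then $v_{t+1}-v_t\le m_tv_{t+1}$. Since $m_t=\psi(\max F_t)$, the sequence $m_t$ is nonincreasing and $\Phi_t\le nm_t$. Every term of $\Phi_t$ is also nonincreasing in $t$.

Fix $t$, and let $(0,0)=(y^0,a^0),(y^1,a^1),\dots,(y^p,a^p)$ be the vertices of the graph of $F_t$, from left to right. For $i\ge1$, these vertices come from distinct states $s_i$. Put $b^i=\psi(a^i)$, so that $b^0=0$ and $b^p=m_t$. We have
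$$y_{t+1}(s_i)=(1-b^i)y^i\le(1-b^i)y^i+b^iy^{i-1}.$$
As $F_t$ is nondecreasing and is affine on $[y^{i-1},y^i]$,
$$F_{t+1}(y_{t+1}(s_i))\le(1-b^i)a^i+b^ia^{i-1}=\frac{b^i}{1-b^{i-1}}.$$
The term of $s_i$ in $\Phi$ therefore falls from $b^i$ to at most $b^i/(1+b^i-b^{i-1})$. The decrease is at least $b^i(b^i-b^{i-1})/2\ge[(b^i)^2-(b^{i-1})^2]/4$. Summing over $i$ gives
$$\Phi_t-\Phi_{t+1}\ge\frac{m_t^2}{4}\ge\frac{\Phi_t^2}{4n^2}.$$
While $\Phi$ is positive, its reciprocal thus grows by at least $1/(4n^2)$ per step. Hence $\Phi_{n+k}\le4n^2/k$ for $k\ge1$. Summing the first inequality over $n+k\le t<n+2k$ gives $k\,m_{n+2k-1}^2/4\le4n^2/k$, that is, $m_{n+2k-1}\le4n/k$.

For $t\ge10n$, take $k=\lfloor(t-n)/2\rfloor\ge2t/5$ to obtain $m_{t-1}\le10n/t$. For $t<10n$, the claim is trivial.
\end{IEEEproof}

We now choose
$$\delta=\frac{1}{\lceil280n/\varepsilon\rceil},\qquad M=\lceil40n+\ln(1/\varepsilon)\rceil,\qquad K_0=\frac{M}{\delta^2},\qquad K=(1+3\delta)K_0.$$
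The number $K$ is an integer of the stated order. If $T\le K$, the exact case of Theorem~\ref{main} applies. Otherwise, define $W_j$, $U_j$ and $z_j$ as in \eqref{ladder}, now with $\beta=K_0/T$. The vectors $W_j$ are nonnegative. Put
$$\rho=1+\delta,\qquad\kappa=1-\beta+\beta/\rho=1-\beta\delta/\rho,$$
$$f(t,j)=1-\rho^{-j}(1+\beta\delta)^t,\qquad g(t,j)=1+\rho^j\kappa^t.$$
Both $f$ and $g$ satisfy
\begin{equation}\label{harm}
h(t,j)=(1-\beta)h(t-1,j)+\beta h(t-1,j-1).
\end{equation}
Let $t_1=\lceil(1+6\delta)T\rceil$. From $\delta/\rho\le\ln\rho\le\delta$ and $(1+4\delta)\rho\le1+6\delta$, we get
\begin{equation}\label{tails}
\begin{aligned}
1-f(T,K)&\le\exp(\delta K_0-\delta K/\rho)\le e^{-M},\\
g(t_1,K)-1&\le\exp(\delta K-\delta\beta t_1/\rho)\le e^{-M}.
\end{aligned}
\end{equation}

Set $\Psi_{t,j}=W_j/f(t,j)$ if $f(t,j)>0$, and $\Psi_{t,j}=+\infty$ otherwise. We check the conditions of Lemma~\ref{clock}. Since $f$ decreases in $t$, every $\Psi_{t,K}$ with $t\le T$ is finite. Condition (a) is clear. Condition (c) is trivial if $f(t+1,i)\le0$. Otherwise all four vectors in (c) are finite, and it holds because $f(t,j)/f(t,i)\le f(t+1,j)/f(t+1,i)$.

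For (b), suppose that $f(t,j)>0$, which forces $j\ge1$. Put
$$a=(1-\beta)f(t-1,j),\qquad b=\beta\max\{f(t-1,j-1),0\},\qquad q_{t,j}=\frac{b}{a+b}.$$
By \eqref{harm}, $a+b\ge f(t,j)$, so $\bar\Psi_{t,j}\le U_j/(a+b)\le U_j/f(t,j)$. Now \eqref{subhom} gives $Q_s(x,z_j(s),\bar\Psi_{t,j})\le W_j(s)/f(t,j)$, which is (b).

It remains to compare $\Psi_{T,K}$ with $v_T$. Let $t_0=\lceil10n/(1-\kappa)\rceil$. By Lemma~\ref{growth}, $\kappa v_{t_0}\le v_{t_0-1}$. If $W_{j-1}\le\rho^{j-1}v_{t_0}$, then
$$\Lo\big((1-\beta)\rho^jv_{t_0}+\beta W_{j-1}\big)\le\Lo(\rho^j\kappa v_{t_0})\le\rho^jv_{t_0}.$$
Iterating the monotone contraction that defines $W_j$ from $\rho^jv_{t_0}$ shows that $W_j\le\rho^jv_{t_0}$. This holds for all $j$ by induction, and it implies the case $t=0$ of
\begin{equation}\label{compare}
W_j\le g(t,j)\,v_{t_0+t}\qquad(t,j\ge0).
\end{equation}
If \eqref{compare} holds at $t-1$, then $U_j\le g(t,j)v_{t_0+t-1}$ for $j\ge1$ by \eqref{harm}. Applying $\Lo$ and \eqref{subhom} proves it at $t$.

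Let $T'=t_0+t_1$. Since $t_0\le20n\delta T/M+1\le\delta T/2+1$ and $\delta T\ge40$, we have $T\le T'\le(1+7\delta)T$. Summing Lemma~\ref{growth} over $T<t\le T'$ gives $v_{T'}-v_T\le70n\delta\,v_{T'}\le(\varepsilon/4)v_{T'}$. Together with \eqref{tails}, \eqref{compare} and $e^{-M}\le\varepsilon/100$, this yields
$$\Psi_{T,K}\le\frac{1+e^{-M}}{(1-e^{-M})(1-\varepsilon/4)}\,v_T\le(1+\varepsilon)v_T.$$
Both parts follow from Lemma~\ref{clock}, because $\pi^*$ earns at least $v_T$ against every $\mu\in\C_S$.
\end{IEEEproof}

\section{Lower bounds}\label{sec5}

In this section we analyze two trading problems. The first shows that the rate in Theorem~\ref{main} is optimal. The second shows that $\M_K$ cannot be replaced by $\N_K$ in its second part. In both, $\gamma=1$ and $\C_s$ is the set of all distributions on a polytope, so the ambiguity sets have the form used in \cite{YX}.

\subsection{The square-root rate}

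\begin{theorem}\label{lower}
There are absolute constants $c_0,C_0>0$ such that the following holds for all $K\ge1$ and $T\ge C_0K$.
\begin{enumerate}
\item There are a DAMDP with rewards in $[0,1]$, a state $s$ and a strategy $\pi\in\Pi^{HR}$ such that
$$\inf_{\mu\in\M_K}w(\pi,\mu,s)\ge v_T(s)+c_0T/\sqrt K,$$
while some S-robust strategy earns exactly $v_T(s)$ against every $\mu\in\C_S$.
\item There are a DAMDP with rewards in $[0,1]$ and a state $s$ such that every Markovian strategy $\pi$ with at most $K$ changes per state satisfies
$$\inf_{\mu\in\C_S}w(\pi,\mu,s)\le v_T(s)-c_0T/\sqrt K.$$
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We construct a game between a trader and a dealer, and then let each of them be the decision maker. They trade an asset that pays one unit per stage, so its fair price is $t$. A dealer who seldom revises its quotes cannot follow this price.

Put $B=192K$ and $N=\lfloor\sqrt B\rfloor$. Let $\theta$ be the largest multiple of $4$ for which $\ell\triangleq128\theta+1$ satisfies $4B\ell\le T$. If $C_0$ is large enough, then $\theta\ge4$ and $\theta$ is at least an absolute constant times $T/K$.

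\emph{The game.} A state $(y,i)$ consists of an account $y\in\{0,\dots,5NT\}$ and a position $i\in\{-N,\dots,N\}$. Play starts at $(0,0)$. The dealer chooses a quote $\tau\in\{1,\dots,T\}$. At the same time, the trader chooses an integer withdrawal $d$ with $|d|\le24N$, and either no order or an integer order $m\in[-T,2T]$. The new position $i'$ is determined as follows.
\begin{itemize}
\item If there is an order and $\tau\le m-\theta$, the trader buys at the price $P=m-\theta$, and $i'=i+1$.
\item If there is an order and $\tau\ge m+\theta$, the trader sells at the price $P=m+\theta$, and $i'=i-1$.
\item Otherwise $i'=i$, and we put $P=0$.
\end{itemize}
The new account is $y'=y-d-P(i'-i)$, and the trader's payoff is $i'+d$. If $(y',i')$ is not a state, the trade and the withdrawal are cancelled. All payoffs lie in $[-25N,25N]$, and
\begin{equation}\label{wealth}
\text{payoff}+\big[y'+(t-1)i'\big]-\big[y+ti\big]=(t-P)(i'-i).
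\end{equation}
If the dealer quotes $\tau=t$, the right side is nonpositive. Since the final account is nonnegative, the trader's total payoff is then at most zero. By doing nothing, the trader gets zero. Thus the value at $(0,0)$ is zero for every horizon up to $T$.

Now suppose that the dealer uses independent random quotes $\tau_{s,t}$ whose law changes at most $K$ times in each state $s$. We give one strategy of the trader whose expected total payoff is at least $3\theta N^2/32$ against every such dealer.

\emph{The trader's strategy.} The trader draws independent uniform integers
$$\xi\in[-\theta N/4,\ \theta N/4],\qquad\zeta\in(2NT,\ 3NT].$$
It deposits $\zeta$ during the first $\lfloor T/4\rfloor$ stages, and then plays $B$ blocks of $2\ell$ stages each. Let $t_k$ be the number of decisions remaining at the start of block $k$, so that $t_{k+1}=t_k-2\ell$. The trader starts block $k$ in a state of the form $(\zeta-it_k,i)$.

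If $|i|<N$, then during the first $\ell$ stages of the block it withdraws nothing and places the order
$$m=t-\theta i+\xi$$
until one trade occurs. After that trade, or if $|i|=N$, it does nothing in these stages. During the last $\ell$ stages it places no order and moves the account monotonically to $\zeta-i't_{k+1}$, where $i'$ is its current position. After the last block it empties the account.

This plan is feasible. The orders lie in $[-T,2T]$ because $5\theta N/4\le T$. A trade in block $k$ has $|t_k-P|\le\ell+5\theta N/4\le2\ell N$. Hence both the account after the trade and the next target lie within $2\ell N\le NT$ of $\zeta-i't_k\in(NT,4NT]$. The account therefore stays in range, and the adjustment is at most $4\ell N$, which can be made in $\ell$ stages. The initial deposit is at most $3NT\le24N\lfloor T/4\rfloor$. At least $T/4$ stages remain for the final withdrawal, which is at most $4NT$.

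Put $\varphi(i)=\theta i^2/2-\xi i$. The right side of \eqref{wealth} equals $\theta(i+1)-\xi$ for a purchase and $\theta(1-i)+\xi$ for a sale. In both cases it equals $\varphi(i')-\varphi(i)+\theta/2$. If $I$ is the final position and $X$ is the number of trades, the total payoff is thus
\begin{equation}\label{profit}
\varphi(I)+\theta X/2.
\end{equation}
We always have $\varphi(I)\ge-\xi^2/(2\theta)\ge-\theta N^2/32$. If $|I|=N$, then $\varphi(I)\ge\theta N^2/4$.

\emph{Counting the trades.} Call a block idle if it starts with $|i|<N$ and contains no trade. Let $E_{k,i}$ be the event that, for the state $s=(\zeta-it_k,i)$,
$$|\tau_{s,t}-(t-\theta i+\xi)|<\theta\qquad\text{for all }t\text{ with }t_k-\ell<t\le t_k.$$
If block $k$ is idle, then $E_{k,i}$ occurs for some $|i|<N$.

Fix $k$, $i$ and $\zeta$. Given $\xi$, the $\ell$ inequalities are independent events. Denote their probabilities by $p_t(\xi)$. Any given quote satisfies the inequality at $t_k$ for at most $2\theta$ values of $\xi$, and $\xi$ takes at least $\theta N/2$ values. Hence $\E_\xi\,p_{t_k}(\xi)\le4/N$.

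Let $\chi_k(s)=1$ if the law of the quote in $s$ changes within these $\ell$ stages, and $\chi_k(s)=0$ otherwise. If $\chi_k(s)=0$, then $\sum_tp_t(\xi)\le2\theta$, because any given quote satisfies the inequality for at most $2\theta$ values of $t$. In that case, one of the $\ell-1=128\theta$ probabilities with $t<t_k$ is at most $1/64$. In both cases,
$$\Pb(E_{k,i}\mid\zeta)\le\frac4N\Big(\frac1{64}+\chi_k(\zeta-it_k,i)\Big).$$
The account $\zeta-it_k$ lies in $(NT,4NT]$ and takes each value with probability at most $1/(NT)$. Also $\sum_k\chi_k(s)\le K$ for every $s$. Therefore $\sum_k\E\,\chi_k(\zeta-it_k,i)\le3K$ for each $i$. The expected number of idle blocks is consequently at most
$$2N\cdot\frac4N\Big(\frac B{64}+3K\Big)=\frac B4.$$

If $\Pb(|I|=N)\ge1/2$, the expectation of \eqref{profit} is at least $\theta N^2/8-\theta N^2/32$. Otherwise, each block starts with $|i|=N$ with probability less than $1/2$, since the trader never leaves such a position. Then $\E X\ge B-B/2-B/4\ge N^2/4$, and the same bound follows. The trader thus earns at least $3\theta N^2/32$.

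\emph{The two DAMDPs.} For part 1, the decision maker is the trader, with reward $1/2+\text{payoff}/(50N)$. Each quote determines a parameter $(\mathbf p_s,\mathbf r_s)$. Let $\C_s$ contain all distributions on the convex hull of these parameters. Then $v_t(0,0)=t/2$ for $t\le T$, so doing nothing is an S-robust action at $(0,0)$ at every stage. This gives an S-robust strategy that earns exactly $v_T(0,0)$.

Given $\mu\in\M_K$, express the mean of each $\mu_{s,t}$ as a mixture of quotes, using the same mixture in state $s$ whenever the distribution is the same. By Lemma~\ref{verify}, $\mu$ acts as a dealer of the kind considered above. The trader's strategy is a mixture of deterministic strategies, so by Kuhn's theorem it is equivalent to a member of $\Pi^{HR}$. It earns at least $T/2+3\theta N/1600$, and $3\theta N/1600\ge c_0T/\sqrt K$ for a suitable $c_0$.

For part 2, the decision maker is the dealer, with reward $1/2-\text{payoff}/(50N)$, and the polytopes are spanned by the choices of the trader. Again $v_T(0,0)=T/2$. A Markovian strategy with at most $K$ changes per state is a dealer of the kind considered above, so the trader holds it to $T/2-3\theta N/1600$. Against a fixed Markovian strategy, the trader faces a finite MDP and has a deterministic Markovian best response. That response is a member of $\C_S$.
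\end{IEEEproof}

\subsection{Common change times}

In part 1 of Theorem~\ref{main}, nature may change all states at the same $K$ times, because it chooses those times after the strategy is fixed. In a saddle point, the decision maker can respond to them. The next example shows that common change times then fail.

\begin{example}[No saddle point in $\N_K$]\label{sync}
Let $K\ge1$, $N=4(K+1)$ and $T\ge32(K+1)^2$. The states are $0,\dots,N$. In state $i$, an action $a\in\{-1,0,1\}$ with $0\le i+a\le N$ leads to $i+a$. Its reward is $(i+a-\tau_i a)/N$, where $\tau_i$ may have any distribution on $[0,T]$.

If $v_{t-1}(i)=(t-1)i/N$ for all $i$, then action $a$ is worth $[ti+(t-\tau_i)a]/N$. The choices $a=0$ and $\tau_i=t$ show by induction that $v_t(i)=ti/N$ for $t\le T$. Thus $R=1$, although individual rewards can be large. Theorem~\ref{main} gives
$$\sup_{\pi\in\Pi^{HR}}\inf_{\mu\in\N_K}w(\pi,\mu,0)\le2T/\sqrt K.$$

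Now fix $\mu\in\N_K$. It splits the horizon into at most $K+1$ intervals, on each of which the means $\bar\tau_i$ are constant. On an interval of length $\ell\ge2N$, climb from $0$ to $N$, wait, and descend during the last $N$ stages. The terms involving $\bar\tau_i$ telescope to $(\bar\tau_N-\bar\tau_0)/N$, so the reward is at least $\ell-2N-T/N$. On a shorter interval, staying at $0$ achieves the same bound. Hence
$$\inf_{\mu\in\N_K}\sup_{\pi\in\Pi^{HR}}w(\pi,\mu,0)\ge T-(K+1)(2N+T/N)\ge T/2.$$
For every $K\ge64$, the duality gap over $\N_K$ is therefore at least $T/4$, whereas over $\M_K$ it is at most $2T/\sqrt K$.
\end{example}

\section{Conclusion}\label{sec6}

We extended the finite horizon theorem of \cite{YX} from the product ambiguity set to every subset that permits $K$ changes of distribution. The S-robust strategy loses at most $2R\sqrt{T(T-K)/K}$, and a saddle point of the same accuracy needs only $K$ changes per state. The order $T/\sqrt K$ is optimal whenever $T$ exceeds a fixed multiple of $K$. For nonnegative rewards, a number of changes independent of the horizon gives any prescribed relative accuracy. The lower bound uses $O(KT)$ states, and we have not determined the best rate for a fixed number of states. Nor do we claim that the dependence on $n$ in Theorem~\ref{relative} is optimal.

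\end{document}
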